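# Multilook Coherent Imaging: How Many Looks Make the Likelihood Unimodal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent imaging systems counter speckle by recording several looks, and current reconstruction methods run local descent on the resulting nonconvex negative log-likelihood. We ask how many looks are needed before this function has a single local minimum. Consider images with $n$ pixels in $[0,1]$ and a Gaussian sensing matrix with $m$ rows, where $m/n\to\rho\in(0,1)$. We show that there is a sharp threshold at
$$L_*=\frac{2\log\binom nm}{\log n}$$
looks. Above it, there is exactly one stationary point, even when the sample covariance is singular. Below it, for $L\ge3$, at least $\binom nm n^{-L/2}e^{-o(n)}$ black-and-white images are strict local minima. The answer changes when the search is confined to pixel values above a floor $\eta>0$. Then $O(\eta^{-2}\log(2/\eta))$ looks give a unique stationary point, whatever the image size. The positive lower bound on pixel values, usually treated as a technical convenience, thus makes the difference between a bounded number of looks and order $n/\log n$.

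## I. Introduction

### A. Problem statement

In the real-valued model of multilook coherent imaging, an image $x_o\in\mathbb R^n$ is observed through
$$y_\ell=AX_ow_\ell,\qquad \ell=1,\dots,L. \tag{1}$$
Here $X_o=\operatorname{diag}(x_o)$, the matrix $A\in\mathbb R^{m\times n}$ is shared by all looks, and the speckle vectors $w_\ell\sim\mathcal N(0,I_n)$ are independent. With $X=\operatorname{diag}(x)$, the negative log-likelihood is, up to normalization,
$$f(x)=\log\det(AX^2A^\top)+\frac1L\sum_{\ell=1}^Ly_\ell^\top(AX^2A^\top)^{-1}y_\ell. \tag{2}$$

Chen, Jana, Metzler, Maleki and Jalali [1] bound the error of the global minimizer of $f$ over a deep image prior when $m<n$. They compute reconstructions by projected gradient descent. Their analysis keeps every pixel above a positive constant, a condition that they attribute to the proof technique. Their algorithm clips pixels to $[0,1]$.

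More looks reduce the error of the global minimizer. We study a second possible benefit:

*How many looks remove all other local minima of $f$, and does it matter whether pixels may be dark?*

For invertible $A$, the function $f$ separates over pixels and is unimodal for every $L$. The question is therefore one about undersampling.

### B. Contributions

*1) A sharp threshold.* On $[0,1]^n$, the function $f$ passes from exponentially many local minima to a single stationary point at $(1+o(1))L_*$ looks. When $L$ is a fixed fraction of $L_*$, we also find the exact exponential growth rate of the number of black-and-white local minima.

*2) The role of dark pixels.* On $[\eta,1]^n$ with $\eta>0$ fixed, a number of looks independent of $n$ gives a unique stationary point. With $L_*/2$ looks, the critical floor is $n^{-1/2}$ up to logarithmic factors.

### C. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $s_{\min}$ for the least singular value. The columns of $A$ are $a_i$, and $A_J$ consists of those with $i\in J$. The indicator vector of $J$ is $\mathbf 1_J$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\rho$ and $x_{\min}$ below. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

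### D. Organization of the paper

Section II discusses earlier work. Section III states the results and outlines the arguments. Section IV contains the proofs, apart from three lemmas that are proved in the appendix.

## II. Related Work

Recovery from undersampled speckled measurements was first analyzed in [2]. The multilook problem was treated in [1], and minimax rates were obtained in [3]. These guarantees concern global minimizers.

The closest algorithmic result is [4]. For Gaussian matrices and an image class of effective dimension $k$ with $Ck\log(en)\le m\le cn$, it shows that preconditioned projected gradient descent reaches the minimax error from any starting point in the class. It assumes a fixed positive floor and does not cover the full cube. It gives convergence to a neighborhood of $x_o$, and does not address uniqueness of stationary points.

In the variables $x_i^2$, model (1) is a linear Gaussian covariance model. Zwiernik, Uhler and Richards [5] show that the log-likelihood of such a model is concave wherever the covariance is below twice the sample covariance. This region contains the truth when $L/m>6+4\sqrt2$ asymptotically, but it is empty when $L<m$. Our uniqueness results hold on the entire feasible set with $L=o(m)$, or with $L=O(1)$ when there is a floor.

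The function (2) is also the noiseless cost of sparse Bayesian learning. Its local minima on the orthant are attained at vectors with at most $m$ nonzero entries when $L=1$ [6], and at most $mL$ in general [7]. This gives no information once $mL\ge n$. For a noisy version, [8] rules out spurious minima in the idealized case where the outer products of the columns generate the whole semidefinite cone. We know of no earlier determination of the sample size at which the spurious minima of (2) disappear.

Our construction balances the number of column subsets against a small-ball probability. The same balance determines the least singular value among all square submatrices of a Gaussian matrix [9]. Our uniqueness proof borrows the splitting of a vector into sparse and flat parts from random matrix theory, as in [10].

## III. Main Theoretical Results

### A. Model and assumptions

We use the measurement model of the theory in [1], with proportional dimensions.

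**Assumption 1.** The data follow (1), and $m/n\to\rho\in(0,1)$. The entries of $A$ are independent $\mathcal N(0,1/n)$ variables, independent of the speckle. The image $x_o\in[x_{\min},1]^n$ is deterministic, with $x_{\min}>0$ fixed.

Replacing $(A,y_\ell)$ by $(MA,My_\ell)$ for an invertible $M$ changes $f$ by a constant, so the scale of $A$ is immaterial. We minimize $f$ over $[\eta,1]^n$, where $0\le\eta\le\min_ix_{o,i}$. Both $L$ and $\eta$ may depend on $n$. We set $f=+\infty$ where $AX^2A^\top$ is singular.

Let $W=L^{-1/2}[w_1,\dots,w_L]$ and $Y=AX_oW$. With $K=(AX^2A^\top)^{-1}$,
$$\frac{\partial f}{\partial(x_i^2)}=s_i-\|q_i\|^2,\qquad s_i=a_i^\top Ka_i,\qquad q_i=Y^\top Ka_i. \tag{3}$$
We call $x$ *stationary* if $f(x)<\infty$ and
$$\|q_i\|^2\le s_i\ \text{ whenever }x_i<1,\qquad \|q_i\|^2\ge s_i\ \text{ whenever }x_i>\eta. \tag{4}$$
Every local minimum with a finite value is stationary.

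*Remark 1.* A global minimizer exists almost surely, even for $\eta=0$. Let $\tau$ be the $m$-th largest of the $x_i^2$, and let $v$ be a unit normal to the columns of the $m-1$ brightest pixels. Then $\operatorname{Tr}(Y^\top KY)\ge\|Y^\top v\|^2/(\tau\|A\|^2)$. There are finitely many such normals, and almost surely $Y^\top v\neq0$ for each. Hence $f\ge m\log\tau+c'/\tau-C'$ with data-dependent $c',C'>0$, and this diverges as $\tau\to0$.

### B. Main theorems and their implications

**Theorem 1 (no floor).** *Let Assumption 1 hold, let $\eta=0$, and fix $\delta>0$. Put $L_*=2\log\binom nm/\log n$. Each of the following holds w.h.p.*

*(a) If $3\le L\le(1-\delta)L_*$, then at least $\binom nmn^{-L/2}e^{-o(n)}$ binary images $\mathbf 1_J$ with $|J|=m+o(n)$ are strict local minima of $f$ on $[0,1]^n$.*

*(b) If $L\ge(1+\delta)L_*$, then $f$ has exactly one stationary point in $[0,1]^n$.*

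*(c) If $\delta L_*\le L\le(1-\delta)L_*$, then the number of local minima in $\{0,1\}^n$ is $\binom nmn^{-L/2}e^{o(n)}$.*

**Theorem 2 (positive floor).** *Let Assumption 1 hold, and fix $\delta>0$. There is $C_0=C_0(\rho,x_{\min})$ such that each of the following holds w.h.p.*

*(a) If $L\ge C_0\eta^{-2}\log(2/\eta)$, then $f$ has exactly one stationary point in $[\eta,1]^n$.*

*(b) If $3\le L\le(1-\delta)L_*$ and $\eta\le n^{-1/2}\big(L/(n\log^2n)\big)^7$, then the conclusion of Theorem 1(a) holds on $[\eta,1]^n$, with $\mathbf 1_J+\eta\mathbf 1_{J^c}$ in place of $\mathbf 1_J$.*

A low-dimensional prior need not remove the spurious minima. The next result concerns plain upsampling, the simplest untrained generator.

**Corollary 1.** *Let Assumption 1 hold. Fix $\delta>0$ and an integer $d\ge1$, and partition the pixels into $n/d$ deterministic blocks of size $d$. Let $\mathcal C\subset[0,1]^n$ consist of the images that are constant on each block. If $3\le L\le(1-\delta)L_*/d$, then w.h.p. $f$ has $e^{\Omega(n)}$ strict local minima on $\mathcal C$.*

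*Remark 2.* The count in Theorem 1 equals $\binom nm^{1-L/L_*}e^{o(n)}$. Each minimum in part (a) has mean squared error at least $(1-\rho)x_{\min}^2-o(1)$. We do not claim that descent from a sensible initial image is caught by one of them. In the other direction, under Theorem 1(b) or 2(a), any method that converges to a point satisfying (4) finds the exact maximum likelihood estimate on the cube.

*Remark 3.* Take $L=\lfloor L_*/2\rfloor$. Theorem 2 gives one stationary point when $\eta\ge Cn^{-1/2}\log n$, and exponentially many when $\eta\le n^{-1/2}\log^{-22}n$. In particular, the exponent $2$ in Theorem 2(a) cannot be lowered.

*Remark 4.* Additive noise acts as a floor. By the invariance noted above, our results also hold when $A$ consists of $m$ rows of a Haar orthogonal matrix. Sensor noise of known variance $\sigma_z^2$ then changes the covariance to $A(X^2+\sigma_z^2I)A^\top$. After rescaling, the noisy problem on $[0,1]^n$ is the noiseless one with $\eta=\sigma_z/\sqrt{1+\sigma_z^2}$. Any fixed noise level therefore lowers the number of looks needed for unimodality to a constant.

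### C. Key steps in the proofs

For the uniqueness results we whiten the data. Put
$$B=(AX_o^2A^\top)^{-1/2}AX_o,\qquad G=BW,\qquad S=GG^\top,$$
$$t_i=x_i^2/x_{o,i}^2,\qquad \Sigma_t=B\operatorname{diag}(t)B^\top,\qquad K_t=\Sigma_t^{-1}.$$
Then $BB^\top=I$, and $G$ has independent $\mathcal N(0,1/L)$ entries and is independent of $A$. Feasible $t$ lie in $[\eta^2,\Lambda]^n$, where $\Lambda=x_{\min}^{-2}$, and the truth is $t=\mathbf 1$. Up to a constant, $f=\log\det\Sigma_t+\operatorname{Tr}(K_tS)$. Conditions (4) keep their form with $s_i=b_i^\top K_tb_i$ and $q_i=G^\top K_tb_i$, where $b_i$ are the columns of $B$.

At a stationary point, the derivative in the direction $\mathbf 1-t$ is nonnegative. This says that $\Psi(K_t)\le0$, where
$$\Psi(K)=\operatorname{Tr}\big((K^2-K)S\big)-\operatorname{Tr}(K-I)=\sum_j(\kappa_j-1)\big(\kappa_j\|G^\top v_j\|^2-1\big) \tag{5}$$
and $(\kappa_j,v_j)$ are the eigenpairs of $K$.

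Formula (5) suggests the threshold. Far from the truth, the bulk of the spectrum contributes order $n$ to $\Psi$. One eigenvector can cancel this only if $\kappa_j\gtrsim n$ and $\|G^\top v_j\|^2\lesssim1/n$. The latter event has probability about $n^{-L/2}$. The candidates for $v_j$ are essentially the $\binom n{m-1}$ normals to sets of $m-1$ columns, and the two factors balance at $L_*$.

The proof has three steps.

1. Below $L_*$, a second moment argument produces many such normals, each with enough additional structure to give a strict local minimum.
2. A bounded number of looks leaves at most one stationary point in
$$\mathcal B_\gamma=\{t\in[0,\Lambda]^n:\|t-\mathbf 1\|^2\le\gamma n\}$$
for a small constant $\gamma$.
3. Under the hypotheses of Theorem 1(b) or 2(a), inequality (5) forces every stationary point into $\mathcal B_\gamma$.

## IV. Proofs of the Main Results

### A. Auxiliary lemmas

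The first lemma collects known results.

**Lemma 1.** *Let $\Gamma$ be an $N\times N'$ standard Gaussian matrix with $N\ge N'$, let $g$ be a standard Gaussian vector, and let $\tau>0$.*

*(i) [11] With probability at least $1-2e^{-\tau^2/2}$, all singular values of $\Gamma$ are within $\sqrt{N'}+\tau$ of $\sqrt N$.*

*(ii) [10] $\ \mathbb P\big(s_{\min}(\Gamma)\le\tau(\sqrt N-\sqrt{N'-1})\big)\le(C\tau)^{N-N'+1}+e^{-cN}$.*

*(iii) [12] For fixed $F$, $\ \mathbb P(|g^\top Fg-\operatorname{Tr}F|>\tau)\le2\exp\big(-c\min\{\tau^2/\|F\|_{\rm HS}^2,\tau/\|F\|\}\big)$.*

By (i), the event $\mathcal A=\{c\le s_{\min}(A)\le\|A\|\le3\}$ fails with probability at most $2e^{-cn}$. For $g\sim\mathcal N(0,I_N/N)$, bounding the density gives
$$\sup_z\mathbb P(\|g-z\|\le\tau)\le(C\tau)^N,\qquad\text{and}\qquad \mathbb P(\|g\|\le\tau)\ge(c\tau)^N\ \text{ if }\tau\le1. \tag{6}$$

The next two lemmas are proved in the appendix. Versions of Lemma 2(i) and (ii) are known [13], [14]. Put $r_0=\lceil n/\log^2n\rceil$.

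**Lemma 2.** *Fix a sufficiently small $\gamma>0$. The following hold w.h.p., and only $c_\gamma$ depends on $\gamma$.*

*(i) $\|b_i\|\ge c$ for all $i$, and $\|\Sigma_h\|_{\rm HS}\ge c\|h\|$ for all $h\in\mathbb R^n$.*

*(ii) $A_JA_J^\top\succeq c_\gamma I$ whenever $|J|\ge m+\gamma n$.*

*(iii) If $t\in\mathcal B_\gamma$, then $\Sigma_t\succeq c_0I$. If also $|U|\le\gamma n$, then the off-diagonal part of $B_U^\top K_tB_U$ has norm at most $C\gamma^{1/5}$.*

*(iv) If $|J|=m-r_0$, then $B_JB_J^\top$ has at most $2r_0$ eigenvalues below $\log^{-6}n$.*

**Lemma 3.** *For each $\alpha>0$ there is $L_0$ such that, for $L\ge L_0$, w.h.p.*
$$|\operatorname{Tr}(F(S-I))|\le\alpha n\|w\|_\infty^2,\qquad F=K_t\Sigma_wK_{t'}\Sigma_zK_{t'}\Sigma_wK_t,$$
*simultaneously for all $w\in\mathbb R^n$ and all $t,t',z\in[0,\Lambda]^n$ with $\Sigma_t,\Sigma_{t'}\succeq c_0I$.*

### B. Constructing the spurious minima

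This subsection uses the unwhitened quantities in (3).

**Proposition 1.** *Let $L\ge3$, and let $R\subset[n]$ be a deterministic set of size $r$, where $L/\log n\le r\le L/\log n+O(1)$. Let $\mathcal F$ be a deterministic family of $(m-1)$-subsets of $[n]\setminus R$ with $|\mathcal F|n^{-L/2}\ge e^{\Omega(n)}$. Put $\sigma=L/(n\log^2n)$, and suppose that $\eta\le\sigma^7/\sqrt n$.*

*Then w.h.p., for at least $|\mathcal F|n^{-L/2}e^{-o(n)}$ of the sets $J=T\cup R$ with $T\in\mathcal F$, the image $\mathbf 1_J+\eta\mathbf 1_{J^c}$ is a strict local minimum of $f$ on $[\eta,1]^n$.*

*Proof.* Since $|\mathcal F|\le2^n$, we have $L=O(n/\log n)$ and $\sigma=O(\log^{-3}n)$. Set
$$\epsilon=\sigma^4/\sqrt n,\qquad\beta=1/\log\log n.$$

Fix $T\in\mathcal F$, and let $v$ be a unit normal to the columns of $A_T$. Regard $M=(I-vv^\top)A_J$ as a map into $v^\perp$. Let $K_\perp$ equal $(MM^\top)^{-1}$ on $v^\perp$ and zero on $v$. Let $\tilde v=v-K_\perp MA_J^\top v$, which minimizes $\|A_J^\top w\|$ over $w\in v+v^\perp$, and put $\lambda=\|A_J^\top\tilde v\|$. Block inversion gives
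$$(A_JA_J^\top)^{-1}=K_\perp+\lambda^{-2}\tilde v\tilde v^\top. \tag{7}$$

Let $u$ be the unit vector along $X_oA^\top\tilde v$. Define $E_T$ as the intersection of four events:

- (E1) $\|A_R^\top v\|\le\epsilon$.
- (E2) $\sqrt n\,|a_i^\top v|\ge\beta$ for all $i\notin J$.
- (E3) $\|W^\top u\|\le\sigma^3\epsilon$.
- (E4) $\mathcal A$ holds, $s_{\min}(M)\ge\sigma$, $\lambda\ge\sigma^2\epsilon$, and $\|Y^\top K_\perp a_i\|\ge3$ for all $i\in J$.

On $E_T$ we have
$$\sigma^2\epsilon\le\lambda\le\epsilon,\qquad\|\tilde v-v\|\le\epsilon/\sigma=\sigma^3/\sqrt n. \tag{8}$$

*1) The event $E_T$ gives a local minimum.* Work on the event $\|W\|\le3\sqrt{n/L}$, which holds w.h.p. and does not depend on $T$. On $E_T$ we then have $\|Y\|\le\sigma^{-1/2}$ and $\|Y^\top\tilde v\|\le4\sigma\lambda$.

First let $\eta=0$, so that $K$ is given by (7). For $i\in J$, we have $s_i\le1$ and $|a_i^\top\tilde v|\le\lambda$. Hence
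$$\|q_i\|\ge3-4\sigma\ge2\sqrt{s_i}.$$
For $i\notin J$, (E2) and (8) give $\sqrt{s_i}\ge|a_i^\top\tilde v|/\lambda\ge\beta/(2\sigma^4)$. Hence
$$\|q_i\|\le3\sigma^{-5/2}+4\sigma|a_i^\top\tilde v|/\lambda=o(\sqrt{s_i}).$$

A floor $\eta\le\sigma^7/\sqrt n\le\sigma\lambda$ adds to the covariance a matrix $D\succeq0$ with $\|D\|\le9\sigma^2\lambda^2$. Let $K'$ be the new inverse. By (7), $\|K\|\le2\lambda^{-2}$ and $\|Y^\top K\|\le\lambda^{-1}$. Thus $s_i$ changes by a factor $1+O(\sigma^2)$, and $q_i$ changes by
$$\|Y^\top KDK'a_i\|\le\lambda^{-1}\|D\|\sqrt{\|K\|s_i}=O(\sigma^2)\sqrt{s_i}.$$
So (3) is negative for $i\in J$ and positive for $i\notin J$. Every feasible direction from this vertex increases $f$ to first order in the intensities, and the vertex is a strict local minimum.

*2) First moment.* Event (E1) has a constant probability $p_1$ given $A_T$. Event (E2) has probability $p_2^{n-|J|}$ given $A_J$, where $p_2=\mathbb P(|\mathcal N(0,1)|\ge\beta)\ge1-\beta$. Event (E3) has a constant probability $p_3$ given $A$. Since $r\log n=o(n)$ and $L\log(1/\sigma)=o(n)$, (6) gives
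$$p_1p_2^{n-|J|}=e^{-o(n)},\qquad p:=p_1p_2^{n-|J|}p_3\ge n^{-L/2}e^{-o(n)}. \tag{9}$$
The following lemma, proved in the appendix, shows that $\mathbb P(E_T)=(1-o(1))p$.

**Lemma 4.** *Given (E1)–(E3), event (E4) has probability $1-o(1)$, uniformly in $T$.*

*3) Second moment.* Let $T,T'\in\mathcal F$ satisfy $j:=|T'\setminus T|>\sqrt\beta\,n$. We claim that, uniformly over such pairs,
$$\mathbb P(E_T\cap E_{T'})\le(1+o(1))p^2. \tag{10}$$
Use primes for objects attached to $T'$, and put
$$\phi=\langle v,v'\rangle,\quad\psi=\langle u,u'\rangle,\quad g_i=\sqrt n\,a_i^\top v,\quad O=[n]\setminus(J\cup J'),\quad Q=\sum_{i\in O}x_{o,i}^2g_ig_i'.$$

We need one elementary bound. Suppose that $\xi,\xi'\sim\mathcal N(0,\tau^2I_N)$ are jointly Gaussian with cross-covariance $\varrho\tau^2I_N$. Bounding the joint density above and the marginal density below gives
$$\mathbb P(\|\xi\|\le a,\|\xi'\|\le a)\le e^{a^2/\tau^2}(1-\varrho^2)^{-N/2}\,\mathbb P(\|\xi\|\le a)^2. \tag{11}$$
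For both (E1) and (E3), $a/\tau=o(1)$. We now integrate the variables in turn.

*The speckle.* By (11), given $A$, the two events (E3) have joint probability at most $(1+o(1))p_3^2(1-\psi^2)^{-L/2}$.

Suppose that $A$ satisfies the conditions in $E_T\cap E_{T'}$ that do not involve $W$. Let $z_i=x_{o,i}g_i/\sqrt n$ for $i\notin J$, and $z_i=0$ otherwise. Then $c\beta\le\|z\|\le3$ and $\langle z,z'\rangle=Q/n$, so $|Q|\le9n$. By (E1) and (8), $u$ is within $o(n^{-1/2})$ of $z/\|z\|$, and likewise for $u'$. On $T'\setminus T$, the vector $z'$ vanishes while $z$ has squared norm at least $c\beta^3$. Consequently,
$$|\psi|\le C\beta^{-2}|Q|/n+n^{-1/2},\qquad1-\psi^2\ge c\beta^3.$$
Since $\beta^{-7}L/n=o(\beta)$,
$$(1-\psi^2)^{-L/2}\le\exp\Big(\frac{L\psi^2}{2(1-\psi^2)}\Big)\le(1+o(1))e^{\beta Q^2/n}.$$
From now on we retain only (E1), (E2), their primed versions, and the constraint $|Q|\le9n$.

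*The columns in $R$.* By (11), given all other columns, they contribute at most $(1+o(1))p_1^2(1-\phi^2)^{-r/2}$.

*The columns in $O$.* Given $A_{T\cup T'}$, the pairs $(g_i,g_i')$, $i\in O$, are independent standard Gaussian pairs with correlation $\phi$. Let $H_i=\{|g_i|,|g_i'|\ge\beta\}$. Expanding the even function $1_{\{|g|\ge\beta\}}$ and the odd function $g1_{\{|g|\ge\beta\}}$ in Hermite polynomials gives
$$p_2^2\le\mathbb P(H_i)\le p_2^2+\beta\phi^2,\qquad|\mathbb E[g_ig_i'1_{H_i}]|\le|\phi|.$$
Conditionally on all the $H_i$, the variable $Q$ is a sum of independent, uniformly subexponential terms, with mean $\mu$ satisfying $|\mu|\le2n|\phi|$. Bernstein's inequality bounds the conditional probability of $|Q-\mu|\ge s$ by $2e^{-cs^2/n}$ for $s\le11n$. Using $Q^2\le2(Q-\mu)^2+8n^2\phi^2$ and integrating this tail, we obtain
$$\mathbb E\Big[e^{\beta Q^2/n}1_{\{|Q|\le9n\}}\prod_{i\in O}1_{H_i}\ \Big|\ A_{T\cup T'}\Big]\le(1+C\beta)\,p_2^{2|O|}e^{C\beta n\phi^2}.$$

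*The columns in $T\triangle T'$.* Condition on $A_{T\cap T'}$. The orthogonal complement of these columns has dimension $j+1$. The projections of $\sqrt nA_{T'\setminus T}$ and $\sqrt nA_{T\setminus T'}$ onto it are independent $(j+1)\times j$ standard Gaussian matrices, with normals $v'$ and $v$ respectively. Thus $\phi^2\sim\mathrm{Beta}(1/2,j/2)$, and the two matrices remain independent given $v,v'$.

Let $\Gamma$ be the first matrix. In its polar decomposition, the isometric factor is uniformly distributed, determines $v'$, and is independent of $\Gamma^\top\Gamma$. Given $v,v'$, it follows that
$$(g_i)_{i\in T'\setminus T}\overset d=\sqrt{1-\phi^2}\,\xi,\qquad \xi=(\Gamma^\top\Gamma)^{1/2}\omega,$$
where $\omega$ is an independent uniform unit vector in $\mathbb R^j$. The vector $\xi$ is rotation invariant, with $\|\xi\|^2\sim\chi^2_{j+1}$. Its density relative to $\mathcal N(0,I_j)$ is therefore $\|\xi\|/\mathbb E\chi_j$. By Cauchy–Schwarz,
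$$\mathbb P\big(\min_{i\in T'\setminus T}|g_i|\ge\beta\ \big|\ v,v'\big)\le\mathbb P\big(\min_i|\xi_i|\ge\beta\big)\le p_2^{\,j}\frac{\sqrt{j/p_2}}{\mathbb E\chi_j}=(1+o(1))p_2^{\,j}.$$
The same bound holds for $(g_i')_{i\in T\setminus T'}$.

*Conclusion.* We have $|O|+j=n-|J|$. With $\nu=r+C\beta n=o(j)$, the preceding bounds give
$$\frac{\mathbb P(E_T\cap E_{T'})}{p^2}\le(1+o(1))\,\mathbb E(1-\phi^2)^{-\nu/2}=(1+o(1))\frac{\mathrm B(\frac12,\frac{j-\nu}2)}{\mathrm B(\frac12,\frac j2)}=1+o(1),$$
where $\mathrm B$ is the beta function. This proves (10).

Let $\mathcal Z=\sum_{T\in\mathcal F}1_{E_T}$. For each $T$, only $e^{o(n)}$ sets $T'$ have $|T'\setminus T|\le\sqrt\beta\,n$. Hence
$$\mathbb E\mathcal Z^2\le(1+o(1))(\mathbb E\mathcal Z)^2+e^{o(n)}\mathbb E\mathcal Z.$$
By (9), $\mathbb E\mathcal Z\ge|\mathcal F|n^{-L/2}e^{-o(n)}\ge e^{\Omega(n)}$. Chebyshev's inequality gives $\mathcal Z\ge\mathbb E\mathcal Z/2$ w.h.p. ∎

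### C. Uniqueness near the true image

From here on we use the whitened quantities. Since $\|B\|=1$, we have $\|\Sigma_h\|\le\|h\|_\infty$ and $\|\Sigma_h\|_{\rm HS}\le\|h\|$.

**Proposition 2.** *There are $\gamma_0,L_0>0$, depending only on $\rho$ and $x_{\min}$, such that for $L\ge L_0$ and any floor, w.h.p. $\mathcal B_{\gamma_0}$ contains at most one stationary point.*

The idea is that the difference of two stationary points cannot concentrate on a few pixels, while the gradient is strictly monotone along differences that are spread out.

*Proof.* Let $\varepsilon>0$ be small. The constants $c,C$ in this proof do not depend on $\varepsilon$. Choose $\gamma$ so that the off-diagonal bound in Lemma 2(iii) is at most $\varepsilon$. Put $\gamma_1=\gamma e^{-2/\varepsilon^2}$ and $\gamma_0=\varepsilon^2\gamma_1$, and apply Lemma 3 with $\alpha=\gamma_0$.

Let $t,t'\in\mathcal B_{\gamma_0}$ be stationary. Write $h=t'-t$, $H=\Sigma_h$, $K=K_t$ and $Z=KG$, with primes for the corresponding quantities at $t'$. By Lemma 2, all $s_i,s_i'$ lie in $[c,C]$. The resolvent identity gives
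$$Z-Z'=K'HZ=KHZ'. \tag{12}$$
By (4),
$$h_i>0\quad\Longrightarrow\quad\|q_i\|^2\le s_i\ \text{ and }\ \|q_i'\|^2\ge s_i', \tag{13}$$
and symmetrically when $h_i<0$.

*1) A preliminary bound.* Let $\bar t_i=\max(t_i,t_i')$. Set $\tilde q_i=q_i$ if $h_i>0$, and $\tilde q_i=q_i'$ otherwise. Subtracting the identities $G=\sum_it_ib_iq_i^\top=\sum_it_i'b_iq_i'^\top$ gives
$$\Sigma_{\bar t}(Z-Z')=\sum_ih_ib_i\tilde q_i^\top.$$
By (13), $\|\tilde q_i\|\le C$ whenever $h_i\ne0$. Hence $\sum_i\|q_i-q_i'\|^2=\|Z-Z'\|_{\rm HS}^2\le C\|h\|^2$. Since $|h_i|\le\Lambda$, it follows that
$$\sum_ih_i^2\big(\|q_i\|^2+\|q_i'\|^2\big)\le C\|h\|^2. \tag{14}$$

*2) Splitting $h$.* Order the entries so that $h_{(1)}^2\ge h_{(2)}^2\ge\cdots$. For large $n$, $\sum_{\gamma_1n\le j\le\gamma n}1/j\ge\varepsilon^{-2}$. So some $j$ in this range has $jh_{(j)}^2\le\varepsilon^2\|h\|^2$. Let $U$ index the $j$ largest entries, let $h_U$ be $h$ with all other entries set to zero, and put $w=h-h_U$. Then
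$$j\|w\|_\infty^2\le\varepsilon^2\|h\|^2,\qquad\gamma_0n\|w\|_\infty^2\le\varepsilon^2\|h\|^2. \tag{15}$$
In particular, the error in Lemma 3 for this $w$ is at most $\varepsilon^2\|h\|^2$.

*3) The part $h_U$ is small.* For $i\in U$, define $e_i\in\mathbb R^L$ and $e_i'\in\mathbb R$ by
$$q_i-q_i'=s_i'h_iq_i+e_i,\qquad s_i-s_i'=s_is_i'h_i+e_i'. \tag{16}$$
Let $P,P'$ be the off-diagonal parts of $B_U^\top KB_U$ and $B_U^\top K'B_U$. By the resolvent identity,
$$e_i=\sum_{l\in U}P_{il}'h_lq_l+Z^\top\Sigma_wK'b_i,\qquad e_i'=\sum_{l\in U}P_{il}P_{il}'h_l+b_i^\top K'\Sigma_wKb_i.$$
Lemma 3 with $z=\mathbf 1_U$, together with (15), gives
$$\|B_U^\top K'\Sigma_wZ\|_{\rm HS}^2\le\|B_U^\top K'\Sigma_wK\|_{\rm HS}^2+\varepsilon^2\|h\|^2\le C\varepsilon^2\|h\|^2.$$
We also have $\|P\|,\|P'\|\le\varepsilon$, so their entrywise product has norm at most $\varepsilon^2$. Combining these facts with (14) and (15),
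$$\sum_{i\in U}\big(\|e_i\|^2+|e_i'|^2\big)\le C\varepsilon^2\|h\|^2. \tag{17}$$

Take $i\in U$ with $h_i>0$. By (16), $1-s_i'h_i=(s_i'+e_i')/s_i$. Hence (13) gives
$$\sqrt{s_i'}\le\|q_i'\|\le|1-s_i'h_i|\sqrt{s_i}+\|e_i\|\le\frac{s_i'+|e_i'|}{\sqrt{s_i}}+\|e_i\|.$$
Since $s_i,s_i'\in[c,C]$, this implies $s_i-s_i'\le C(\|e_i\|+|e_i'|)$. By (16), the same bound holds for $h_i$. Also $\|q_i\|\le C$ and $\|q_i'\|\le C+\|e_i\|$. Exchanging $t$ and $t'$ handles the indices with $h_i<0$. Thus (17) yields
$$\sum_{i\in U}h_i^2\big(1+\|q_i\|^2+\|q_i'\|^2\big)\le C\varepsilon^2\|h\|^2. \tag{18}$$

*4) Monotonicity.* Stationarity of both points and (12) give
$$0\ge\langle\nabla_tf(t')-\nabla_tf(t),h\rangle=\|K'^{1/2}HZ\|_{\rm HS}^2+\|K^{1/2}HZ'\|_{\rm HS}^2-\operatorname{Tr}(K'HKH).$$
We make three replacements on the right, each at a cost of at most $C\varepsilon\|h\|^2$.

- Replace $H$ by $\Sigma_w$. This is justified by (14) and (18), since $\|\Sigma_{h_U}Z\|_{\rm HS}^2\le\sum_{i\in U}h_i^2\|q_i\|^2$, and likewise for $Z'$.
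- Replace $S$ by $I$ in the first two terms, using Lemma 3 with $z=t'$ and its counterpart with $t,t'$ exchanged.
- Replace each factor $K$ or $K'$ by $I$. We have $\|K-I\|_{\rm HS},\|K'-I\|_{\rm HS}\le C\sqrt{\gamma_0n}$, so the cost is at most $C\sqrt{\gamma_0n}\,\|w\|_\infty\|w\|$. Now use (15).

Each of the three terms has become $\|\Sigma_w\|_{\rm HS}^2$. By Lemma 2(i) and (18),
$$0\ge\|\Sigma_w\|_{\rm HS}^2-C\varepsilon\|h\|^2\ge(c-C\varepsilon)\|h\|^2.$$
For small $\varepsilon$ this forces $h=0$. ∎

### D. Locating the stationary points

**Lemma 5.** *Let $\kappa\ge1$, and let $\mathcal K$ be a family of symmetric matrices, depending only on $A$, with $\Lambda^{-1}I\preceq K\preceq\kappa I$. Suppose that $\mathcal K$ contains a $(1/L)$-net in operator norm of size at most $e^N$, where $N\ge n$. Then w.h.p. every $K\in\mathcal K$ with $\Psi(K)\le0$ satisfies*
$$\|K^{-1}-I\|_{\rm HS}^2\le C\kappa N/L.$$

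*Proof.* Condition on $A$, and put $a=1/(2\kappa)$ and $F=K^2-K$. Then $I+aF\succ0$, and
$$\mathbb E\,e^{-aL\operatorname{Tr}(FS)/2}=\det(I+aF)^{-L/2}.$$
By Markov's inequality, with probability at least $1-e^{-N}$, every net point satisfies
$$\operatorname{Tr}(FS)\ge a^{-1}\log\det(I+aF)-8\kappa N/L.$$
For an eigenvalue $z\in[\Lambda^{-1},\kappa]$ of $K$, the inequality $\log(1+y)\ge y/(1+y)$ gives
$$\frac{\log(1+az(z-1))}a-(z-1)\ge\frac{(z-1)^2(1-az)}{1+az(z-1)}\ge\frac{(z-1)^2}{2+z}\ge c(1-z^{-1})^2.$$
Hence $\Psi(K)\ge c\|K^{-1}-I\|_{\rm HS}^2-8\kappa N/L$ on the net. W.h.p. $\operatorname{Tr}S\le2m$, and then moving $K$ by $1/L$ within $\mathcal K$ changes either side by at most $C\kappa n/L$. ∎

Without a floor, $K_t$ is unbounded, and its largest eigenvalues need separate treatment. For $|J|=m-r_0$, let $V_J$ be the span of the eigenvectors of $B_JB_J^\top$ with eigenvalues below $\log^{-6}n$. Call $J$ *exceptional* if some unit vector $v\in V_J$ satisfies
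$$\|G^\top v\|\le\xi_n:=n^{-1/2}\log^7n.$$

**Proposition 3.** *Let $\eta=0$ and $L\ge\delta L_*$, and put $\kappa=n/\log^3n$. The following hold w.h.p.*

*(i) There are at most $\binom nm(C\xi_n)^Le^{o(n)}$ exceptional sets.*

*(ii) If $t\notin\mathcal B_{\gamma_0}$ is stationary, then $\|K_t\|>\kappa$, and the support of $t$ contains an exceptional set.*

*Proof.* By Lemma 1(i), w.h.p. $\|G\|\le\log n$. Condition on a matrix $A$ that satisfies Lemma 2.

(i) Since $\dim V_J\le2r_0$, the unit sphere of $V_J$ has a $(\xi_n/\log n)$-net of size $e^{O(r_0\log n)}=e^{o(n)}$. If $J$ is exceptional and $\|G\|\le\log n$, then some net point $v$ has $\|G^\top v\|\le2\xi_n$. By (6), this has probability at most $e^{o(n)}(C\xi_n)^L$. There are $\binom nme^{o(n)}$ sets $J$, so Markov's inequality proves (i).

(ii) We first show that every stationary point has at least $m-r_0$ coordinates with $t_i\ge\theta:=1/(4\log^2n)$. Otherwise there is a set $J$ of size $m-r_0$ outside which $t_i<\theta$. Let $\Pi$ project onto the orthogonal complement of the columns of $B_J$. Using $G=\sum_it_ib_iq_i^\top$, conditions (4) and $\sum_it_is_i=m$, we get
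$$\|\Pi G\|_{\rm HS}^2\le\sum_{i\notin J}t_i^2\|q_i\|^2\le\theta\sum_it_is_i=\theta m<r_0/2.$$
For fixed $J$, the left side has law $\chi^2_{r_0L}/L$, so this event has probability at most $2e^{-cr_0L}$. Since $r_0L/n\to\infty$, a union bound excludes it for all $J$.

Now let $t$ be stationary. Suppose that some eigenpair of $K_t$ satisfies
$$\kappa_j>\kappa,\qquad\|G^\top v_j\|^2<1/\kappa. \tag{19}$$
Choose $J\subset\{i:t_i\ge\theta\}$ of size $m-r_0$. Then $\|B_J^\top v_j\|^2\le1/(\theta\kappa)$, so $v_j$ is within $2n^{-1/2}\log^{11/2}n$ of $V_J$. Since $\|G\|\le\log n$, its normalized projection onto $V_J$ shows that $J$ is exceptional.

Suppose instead that no eigenpair satisfies (19). Let $\widehat K_t$ be obtained from $K_t$ by replacing each $\kappa_j$ with $\min(\kappa_j,\kappa)$. In each affected term of (5), both factors decrease and remain nonnegative. Therefore $\Psi(\widehat K_t)\le\Psi(K_t)\le0$.

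The matrix $\widehat K_t$ is the image of $\Sigma_t$ under the $\kappa^2$-Lipschitz function $z\mapsto1/\max(z,\kappa^{-1})$. Such a function has the same Lipschitz constant on symmetric matrices in Hilbert–Schmidt norm. Hence $\|\widehat K_t-\widehat K_{t'}\|\le\kappa^2\sqrt n\,\|t-t'\|_\infty$, and Lemma 5 applies to $\{\widehat K_t:t\in[0,\Lambda]^n\}$ with $N=Cn\log(nL)$. By Lemma 2(i),
$$c\|t-\mathbf 1\|^2\le\|\Sigma_t-I\|_{\rm HS}^2\le4\|\widehat K_t^{-1}-I\|_{\rm HS}^2\le\frac{C\kappa n\log(nL)}L=o(n).$$
Thus $t\in\mathcal B_{\gamma_0}$. ∎

### E. Combining the results

*Theorems 1(a) and 2(b).* Apply Proposition 1 with $r=\lceil L/\log n\rceil$, taking for $\mathcal F$ all $(m-1)$-subsets of $[n]\setminus R$. Then $|\mathcal F|=\binom nme^{o(n)}$, and $|\mathcal F|n^{-L/2}\ge\binom nm^\delta e^{-o(n)}$.

*Corollary 1.* Take the least $r\ge L/\log n$ for which $d$ divides $m-1+r$. Place $R$ inside $\lceil r/d\rceil$ fixed blocks. Let $J=T\cup R$ range over the unions of $(m-1+r)/d$ blocks that include these. There are $\binom nm^{1/d}e^{o(n)}$ such unions, so Proposition 1 applies. The resulting local minima lie in $\mathcal C$.

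*Theorem 2(a).* Apply Lemma 5 to $\{K_t:t\in[\eta^2,\Lambda]^n\}$ with $\kappa=\eta^{-2}$. Since $\|K_t-K_{t'}\|\le\kappa^2\|t-t'\|_\infty$, we may take $N=Cn\log(2\kappa L)$. By (5) and Lemma 2(i), every stationary point satisfies
$$\frac1n\|t-\mathbf 1\|^2\le\frac{C\kappa\log(2\kappa L)}L.$$
For large $C_0$, this is at most $\gamma_0$, and $L\ge L_0$. Proposition 2 gives uniqueness, and the global minimizer gives existence.

*Theorem 1(b).* If $L\ge(1+\delta)L_*$, the bound in Proposition 3(i) is at most $\binom nm^{-\delta+o(1)}<1$. So there are no exceptional sets, and every stationary point lies in $\mathcal B_{\gamma_0}$. Proposition 2 and Remark 1 finish the proof.

*Theorem 1(c).* The lower bound is part (a). For the upper bound, at most one stationary point lies in $\mathcal B_{\gamma_0}$. Let $\mathbf 1_{J'}$ be a binary stationary point outside it. By Proposition 3(ii), $J'$ contains an exceptional set, and $A_{J'}A_{J'}^\top$ has an eigenvalue below $9/\kappa$. Lemma 2(ii) then gives $|J'|<m+\gamma n$ for any fixed $\gamma>0$. Since $(C\xi_n)^L=n^{-L/2}e^{o(n)}$, the number of such sets is at most
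$$\binom nmn^{-L/2}e^{o(n)}\sum_{j\le2\gamma n}\binom nj.$$
Letting $\gamma\to0$ slowly completes the proof. ∎

## V. Conclusion

The undersampled speckle likelihood becomes unimodal on $[0,1]^n$ at $(2+o(1))\log\binom nm/\log n$ looks. Its spurious minima come from images whose bright pixels nearly span a hyperplane that happens to lie close to every look. A fixed pixel floor removes this mechanism, and a bounded number of looks then suffices. Our results do not cover $L\le2$, vanishing sampling ratios, or complex-valued measurements.

## References

[1] X. Chen, S. Jana, C. A. Metzler, A. Maleki, and S. Jalali, "Multilook coherent imaging: Theoretical guarantees and algorithms," arXiv:2505.23594, 2025.

[2] W. Zhou, S. Jalali, and A. Maleki, "Compressed sensing in the presence of speckle noise," *IEEE Trans. Inf. Theory*, 2022.

[3] H. Xing, S. Jana, and A. Maleki, "Minimax analysis of estimation problems in coherent imaging," arXiv:2508.18503, 2025.

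[4] J. Chen, H. Yang, S. Liu, S. Jalali, and A. Maleki, "Minimax optimal coherent imaging via preconditioned gradient descent," arXiv:2612.14341, 2026.

[5] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. R. Stat. Soc. B*, 2017.

[6] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, 2004.

[7] Z. Zhang and B. D. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," *IEEE J. Sel. Topics Signal Process.*, 2011.

[8] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, 2021.

[9] Y. Shmalo, "Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem," arXiv:2607.06249, 2026.

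[10] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, 2009.

[11] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[12] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[13] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, 2010.

[14] Y. Wang, "Random matrices and erasure robust frames," *J. Fourier Anal. Appl.*, 2018.

## Appendix: Technical Results

### A. Proof of Lemma 2

W.h.p. $\mathcal A$ holds and $\min_i\|a_i\|^2\ge\rho/2$. We intersect all events below with these two.

(i) The bound on $\|b_i\|$ is immediate. Let $\hat a_i=a_i/\|a_i\|$. Define $D_{ij}=\langle\hat a_i,\hat a_j\rangle^2-1/m$ for $i\ne j$, and $D_{ii}=0$. For distinct $i,j,l$, the fourth moments of the uniform law on the sphere give
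$$\mathbb E[D_{ij}D_{jl}\mid\hat a_i,\hat a_l]=\frac{2D_{il}}{m(m+2)}.$$
So each term of $\mathbb E\operatorname{Tr}D^4$ with four distinct indices is $O(m^{-6})$. Each of the remaining $O(n^3)$ terms is $O(m^{-4})$. Hence $\mathbb E\operatorname{Tr}D^4=O(1/n)$, and w.h.p.
$$\big(\langle\hat a_i,\hat a_j\rangle^2\big)_{ij}=(1-1/m)I+\mathbf 1\mathbf 1^\top/m+D\succeq I/2.$$
This is the Gram matrix of the $\hat a_i\hat a_i^\top$. Therefore
$$\|\Sigma_h\|_{\rm HS}\ge\frac19\Big\|\sum_ih_ix_{o,i}^2a_ia_i^\top\Big\|_{\rm HS}\ge c\|h\|.$$

(ii) Take a $\tau$-net of the unit sphere in $\mathbb R^m$ of size at most $(3/\tau)^m$. By (6), the probability that $\|A_J^\top v\|\le4\tau$ for some admissible $J$ and some net point $v$ is at most $2^n(3/\tau)^m(C\tau)^{m+\gamma n}$. This tends to zero for small $\tau=\tau(\gamma)$. Outside this event, $\|A\|\le3$ gives $\|A_J^\top v\|\ge\tau$ for every unit vector $v$.

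(iii) A point of $\mathcal B_\gamma$ has at most $4\gamma n$ coordinates below $1/2$. Part (ii), applied with a fixed margin depending only on $\rho$, gives $\Sigma_t\succeq c_0I$.

Enlarge $U$ to a set of size $\lceil2\sqrt\gamma\,n\rceil$ that contains every $i$ with $|t_i-1|>\gamma^{1/4}$. It suffices to treat this larger set. Define
$$\Gamma_t=B_U^\top\Big(\sum_{i\notin U}t_ib_ib_i^\top\Big)^{-1}B_U,\qquad F_U=\Big(\sum_{i\notin U}x_{o,i}^2a_ia_i^\top\Big)^{-1}.$$
By (ii), $cI\preceq F_U\preceq CI$ for all such $U$. With $X_U=\operatorname{diag}(x_{o,i})_{i\in U}$, we have $\Gamma_{\mathbf 1}=X_UA_U^\top F_UA_UX_U$ and $\|\Gamma_t-\Gamma_{\mathbf 1}\|\le C\gamma^{1/4}$.

For fixed $U$, the matrices $A_U$ and $F_U$ are independent. Put $\tau_U=\operatorname{Tr}F_U/n$. Lemma 1(iii) and a $1/4$-net show that
$$\|A_U^\top F_UA_U-\tau_UI\|\le\gamma^{1/5},$$
except with probability $2\cdot9^{|U|}e^{-c\gamma^{2/5}n}$. For small $\gamma$, this survives a union bound over the $e^{C\sqrt\gamma\log(1/\gamma)n}$ choices of $U$. Thus $\Gamma_t$ is within $C\gamma^{1/5}$ of the diagonal matrix $\tau_UX_U^2$, whose entries lie in $[c,C]$. By the Woodbury identity,
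$$B_U^\top K_tB_U=\big(\Gamma_t^{-1}+\operatorname{diag}(t_i)_{i\in U}\big)^{-1}.$$
This matrix is therefore also within $C\gamma^{1/5}$ of a diagonal matrix.

(iv) Let $\tau=r_0/(4n)$. By Lemma 1(i), $s_{\min}(A_J)\ge\tau$ with probability at least $1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-2n}$, the matrix $A_J$ is within Hilbert–Schmidt distance $2$ of a matrix with this property. A union bound covers all $J$.

Mirsky's inequality then shows that at most $16/\tau^2\le r_0$ singular values of $A_J$ lie below $\tau/2$. The singular values of $B_J$ are at least $x_{\min}/3$ times those of $A_J$. Adding the $r_0$ zero eigenvalues of $B_JB_J^\top$ proves the claim. ∎

### B. Proof of Lemma 3

Condition on $A$, and assume that $\alpha\le1$ and $\|w\|_\infty=1$. On the parameter set, $F$ has norm at most $C$ and is $C$-Lipschitz from the $\ell_\infty$ norm of $(t,t',z,w)$ to the operator norm. Take a $c\alpha$-net of that set of size at most $(C/\alpha)^{4n}$.

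At each net point, Lemma 1(iii) bounds the probability of $|\operatorname{Tr}(F(S-I))|>\alpha n/2$ by $2e^{-c\alpha^2nL}$. The union bound tends to zero once $L\ge C\alpha^{-2}\log(2/\alpha)$. W.h.p. $\operatorname{Tr}S\le2m$, and then passing from the net to the whole set costs at most $\alpha n/2$. ∎

### C. Proof of Lemma 4

Write $\mathbb P_*$ for probability given (E1)–(E3). Event (E3) is independent of $A$, so (9) gives $\mathbb P_*(\mathcal A^c)\le e^{-cn+o(n)}$.

Let $\zeta=A_R^\top v$. This is an $\mathcal N(0,I_r/n)$ vector independent of $M$. The number $\lambda$ is the distance from $A_J^\top v=(0,\zeta)$ to the row space of $M$. Thus $\lambda/\|\zeta\|$ depends only on $M$ and the direction of $\zeta$. It follows that conditioning on (E1)–(E3) does not change the law of $(M,\lambda/\|\zeta\|)$.

*The bounds on $s_{\min}(M)$ and $\lambda$.* Without conditioning, Lemma 1(ii) gives
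$$\mathbb P(s_{\min}(A_J)\le\sigma)\le(C/\log n)^r+e^{-cn}=o(1).$$
Both $s_{\min}(M)$ and $\lambda$ are at least $s_{\min}(A_J)$, and w.h.p. $\|\zeta\|\le1$. So $s_{\min}(M)\ge\sigma$ and $\lambda/\|\zeta\|\ge\sigma$ hold w.h.p., and hence also under $\mathbb P_*$. The density of $\zeta$ is nearly constant on the ball of radius $\epsilon$, so $\mathbb P_*(\|\zeta\|<\sigma\epsilon)\le2\sigma^r$. This gives $\lambda\ge\sigma^2\epsilon$ with $\mathbb P_*$-probability $1-o(1)$.

*A lower bound on $\|K_\perp a_i\|$.* We claim that, with $\mathbb P_*$-probability $1-o(1)$,
$$\|K_\perp a_i\|^2\ge\frac{cn}{r+\log n}\qquad\text{for all }i\in J. \tag{20}$$
This is a property of $M$ alone, so we may drop the conditioning.

Suppose first that $M$ is an $(m-1)\times(m-1+r)$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $a$ be one of its columns, and put $D=MM^\top-aa^\top$. Since $D$ is independent of $a$ and rotation invariant, we may take $a=\|a\|e_1$. Block inversion gives $D^{-1}e_1=(D^{-1})_{11}(1,-\omega)$, where $\omega=D_{22}^{-1}D_{21}$. Therefore
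$$\|(MM^\top)^{-1}a\|=\frac z{1+z}\cdot\frac{\sqrt{1+\|\omega\|^2}}{\|a\|},\qquad z=a^\top D^{-1}a.$$
The standard Wishart identities give $z\sim\chi^2_{m-1}/\chi^2_r$ and $\|\omega\|^2\sim\chi^2_{m-2}/\chi^2_{r+1}$. By chi-square tail bounds, (20) fails with probability at most $n^{-3}$.

The actual $M$, written in a uniformly random orthonormal basis of $v^\perp$, has density $|\det M_T|/\mathbb E|\det M_T|$ relative to this Gaussian law. Indeed, $M_T^\top M_T$ is Wishart with $m$ rather than $m-1$ degrees of freedom, while $M_R$ is Gaussian and independent of $M_T$. The second moment of this density is
$$\prod_{j=1}^{m-1}\frac j{(\mathbb E\chi_j)^2}\le\prod_{j=1}^{m-1}\Big(1+\frac1j\Big)=m.$$
By Cauchy–Schwarz, (20) fails with probability at most $1/n$.

*The bound on $\|Y^\top K_\perp a_i\|$.* Fix a matrix $A$ that satisfies (E1), (E2) and the bounds obtained so far. Let $z_i$ be the component of $X_oA^\top K_\perp a_i$ orthogonal to $u$. Since $K_\perp a_i\perp v$ and $\|\tilde v-v\|=o(1)$,
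$$\|z_i\|\ge c\min_{\mu\in\mathbb R}\|K_\perp a_i-\mu\tilde v\|\ge c\|K_\perp a_i\|.$$
The vector $W^\top z_i\sim\mathcal N(0,\|z_i\|^2I_L/L)$ is independent of $W^\top u$. By (6) and (20),
$$\mathbb P_*\Big(\min_{i\in J}\|Y^\top K_\perp a_i\|<3\ \Big|\ A\Big)\le n\Big(\frac{C(r+\log n)}n\Big)^{L/2}.$$
For $3\le L\le\log^2n$, this is $O(n^{-1/2}\log^{3/2}n)$. For $\log^2n<L=O(n/\log n)$, it is at most $n2^{-L/2}$. Both tend to zero. ∎
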